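\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}

\renewcommand{\figurename}{Algorithm}
\newcommand{\algbox}[3]{\begin{figure}[tb]\centering
\fbox{\begin{minipage}{.94\textwidth}#3\end{minipage}}
\caption{#2}\label{#1}\end{figure}}

\begin{document}

\title{Quantum backtracking with small error and many solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
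\maketitle

\begin{abstract}
A backtracking algorithm for a constraint satisfaction problem on $n$ variables, over a domain of constant size, tests the vertices of a tree of partial solutions in depth-first order. Montanaro showed that, given a bound $T$ on the size of this tree, a quantum computer can detect a solution with failure probability $\delta$ using $O(\sqrt{Tn}\log(1/\delta))$ tests. We show that $O(\sqrt{Tn(k+\log(1/\delta))})$ tests suffice to output the first $k$ solutions, and that $T$ need only bound the number of vertices visited up to the $k$'th solution. For $k=1$ this improves the dependence on $\log(1/\delta)$ quadratically. For constant $\delta$ it gives the $O(\sqrt{Tnk})$ bound for finding $k$ solutions which Montanaro left open. If no bound $T$ is given, $\log(1/\delta)$ is replaced with $\log(n/\delta)$. The algorithms use $\poly(n,\log(1/\delta))$ space and other operations per test. For $4n\le T\le 2^{n/10}$, we prove that the smaller of our first bound and the classical bound $T$ is optimal in the black-box model, up to a constant factor. The main ingredient is a quantum walk whose steady state carries out a randomly interrupted depth-first search.
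\end{abstract}

\section{Introduction}

The query complexity of unstructured quantum search is understood in all of its parameters. Grover's algorithm~\cite{grover} finds a marked item among $N$ with $O(\sqrt N)$ queries. Finding $k$ marked items, or all of them if there are fewer, with failure probability $\delta$ takes $\Theta(\sqrt{N(k+\log(1/\delta))})$ queries whenever this is below $N$~\cite{bcwz,dewolf}. Both the number of solutions and the number of bits of confidence appear under the square root.

Constraint satisfaction problems (CSPs) usually have enough structure that unstructured search is a poor way to solve them. A common alternative is backtracking, of which the DPLL algorithm for satisfiability~\cite{dll} is the best-known example. Montanaro~\cite{montanaro} gave a general, nearly quadratic quantum speedup of backtracking. In his algorithm, however, both further solutions and further confidence are obtained by repetition, so the cost is linear in $k$ and in $\log(1/\delta)$. Here we bring both under the square root.

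We use the model of~\cite{montanaro}. There are $n$ variables taking values in $[d]=\{0,\dots,d-1\}$, where $d\ge2$ is a constant throughout. A partial assignment is an element of $([d]\cup\{\ast\})^n$, and is complete if it has no $\ast$. We are given two black boxes, which may be evaluated in superposition. The predicate $P$ labels each partial assignment true, false or indeterminate. The heuristic $h$ maps each incomplete assignment to the index of an unassigned variable. Together they define Algorithm~\ref{alg:classical}.

\algbox{alg:classical}{Classical backtracking}{
Call {\tt visit}$(\ast^n)$ and then print ``end''. The procedure {\tt visit}$(x)$ is as follows.
\begin{enumerate}
\item If $P(x)$ is true, print $x$.
\item If $P(x)$ is indeterminate and $x$ is incomplete, then for $j=0,\dots,d-1$ in turn, call {\tt visit} on the extension of $x$ which gives variable $h(x)$ the value $j$.
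\end{enumerate}}

The calls to {\tt visit} are the vertices of a tree of depth at most $n$, whose shape is not known in advance. The assignments printed are the \emph{solutions}. We call $P$ \emph{sound} if every extension of a true assignment is true, and no extension of a false assignment is true. In that case a solution is printed if and only if $P$ is true somewhere. Our algorithms reproduce the output of Algorithm~\ref{alg:classical} whether or not $P$ is sound.

\subsection{Results}

Given an upper bound $T$ on the size of the whole tree, Theorem~1 of~\cite{montanaro} decides whether there is a solution using $O(\sqrt{Tn}\log(1/\delta))$ evaluations of $P$ and $h$. Our main result strengthens this as follows.

\begin{thm}\label{thm:main}
Let $k\ge1$ and $0<\delta\le1/2$. Let $T$ be an upper bound on the number of vertices visited by Algorithm~\ref{alg:classical} when it is stopped at its $k$'th solution, or run to the end if there are fewer than $k$. There is a quantum algorithm which, given $T$, $k$ and $\delta$, evaluates $P$ and $h$
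\[ O\Big(\sqrt{Tn\,(k+\log(1/\delta))}\Big) \]
times and, with probability at least $1-\delta$, outputs the first $k$ solutions, or all the solutions if there are fewer than $k$. It uses $\poly(n,\log(1/\delta))$ space and $\poly(n,\log(1/\delta))$ other operations per evaluation.
\end{thm}

Taking $k=1$, we can find a solution, or report that there is none, with $O(\sqrt{Tn\log(1/\delta)})$ evaluations. To our knowledge, all previous general quantum speedups of backtracking were at least linear in $\log(1/\delta)$, even for detection. Taking $\delta$ constant gives $O(\sqrt{Tnk})$ evaluations for $k$ solutions, a possibility raised in~\cite[Section~5]{montanaro}. The overhead per evaluation grows with $\log(1/\delta)$, which it does not in~\cite{montanaro}. The saving in $\delta$ is therefore claimed for the number of evaluations, and not for the total number of gates.

Theorem~2 of~\cite{montanaro} finds one solution with $O(\sqrt T n^{3/2}\log n\log(1/\delta))$ evaluations without being given $T$. We too can do without $T$, and also without $k$.

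\begin{thm}\label{thm:unknown}
Let $T_k$ be the number of vertices which Algorithm~\ref{alg:classical} has visited when it prints its $k$'th item, an item being a solution or the final ``end''. There is a quantum algorithm which, given only $0<\delta\le1/2$, behaves as follows with probability at least $1-\delta$. It prints the same sequence of items as Algorithm~\ref{alg:classical} and, for every $k$, prints the $k$'th item after
\[ O\Big(\sqrt{T_k\,n\,(k+\log(n/\delta))}\Big) \]
evaluations of $P$ and $h$. The bounds on space and other operations are as in Theorem~\ref{thm:main}.
\end{thm}

Algorithm~\ref{alg:classical} itself performs the task of Theorem~\ref{thm:main} with $O(T)$ evaluations. For a wide range of $T$, the better of the two algorithms is optimal.

\begin{thm}\label{thm:lower}
Let $d=2$, let $n$ be larger than a universal constant, and let $4n\le T\le2^{n/10}$, $k\ge1$ and $0<\delta\le1/3$. Suppose that, whenever $P$ is sound and the whole tree has at most $T$ vertices, a quantum algorithm outputs the smaller of $k$ and the number of solutions with probability at least $1-\delta$. Then in the worst case it evaluates $P$
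\[ \Omega\Big(\min\Big\{T,\ \sqrt{Tn\,(k+\log(1/\delta))}\Big\}\Big) \]
times.
\end{thm}

For $k=1$ this is a lower bound on detection. It allows $P$ to be evaluated on arbitrary partial assignments, including those outside the tree.

\subsection{Techniques}

The small-error algorithm for unstructured search~\cite{bcwz} relies on the fact that Grover's algorithm can be made exact when the number of solutions is known. We know of no analogue of this for a tree of unknown shape, and take a different route.

Consider a classical depth-first search which is interrupted at every solution, and at every other vertex with a small probability $p$. Call the places where it is interrupted \emph{checkpoints}. If $p$ is about $(k+\log(1/\delta))/T$, then $O(k+\log(1/\delta))$ checkpoints carry the search past $k$ solutions or $T$ vertices, except with probability $\delta$. We show that a quantum computer can sample $m$ consecutive checkpoints, up to error $\epsilon$, at cost
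\[ O\big((m+\log(1/\epsilon))\sqrt{n/p}\big). \]
The theorems follow because $m$ and $\log(1/\epsilon)$ are added here. Sampling the checkpoints one at a time would multiply them.

To achieve this we define a quantum walk into which amplitude is fed above the root, and out of which it leaks at the vertices. Unlike the walk of~\cite{montanaro}, it treats the children of a vertex asymmetrically. In electrical language, each edge is a transmission line of high impedance, and each vertex is a circulator which passes a wave from one child to the next. In the steady state, the amplitude leaking out has exactly the distribution of the next checkpoint.

The key estimate, Lemma~\ref{lem:stable}, says that the leaks also suppress slow resonances. The transfer function of the walk is bounded by a constant on a complex disc of radius $\Omega(\sqrt{p/n})$ about $1$, whatever the size and shape of the tree. Connecting $m$ such walks in series gives a bound of $2^{O(m)}$ on the same disc. The cost of preparing the steady-state output depends only on the logarithm of this bound.

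\subsection{Other prior work}

Montanaro's walk is a special case of the electrical network walk of Belovs~\cite{belovs}. The two closest improvements to it are the following. Jarret and Wan~\cite{jw} find one of $k$ solutions with $O(\sqrt{Tn}\log^4(kn)\log(1/\delta))$ evaluations, and all of them with $O(k\sqrt{Tn}\log^4(kn)\log(k/\delta))$, where $T$ bounds the size of the whole tree. Their bound for one solution also holds with an effective resistance in place of $n$, and in that form can be smaller than ours on favourable instances. Ambainis and Kokainis~\cite{ak} gave the first bound in terms of the number $T_1$ of vertices visited up to the first solution, namely $O(\sqrt{T_1}\,n^{3/2}\log^2((n\log T)/\delta))$. The case $k=1$ of Theorem~\ref{thm:unknown} improves this by more than a factor of $n$. We borrow from~\cite{ak} the device of cutting the tree along a path in order to isolate part of the depth-first order.

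Piddock~\cite{piddock} and Apers, Gily\'en and Jeffery~\cite{agj} turned Belovs' detection algorithm into search algorithms for general graphs, at a polylogarithmic cost. Vihrovs~\cite{vihrovs} extended backtracking to vertices of unequal cost. Lin and Lin~\cite{linlin} speed up any classical algorithm most of whose query answers can be guessed. This lists the first $k$ marked items of an array efficiently, but the answers which reveal the shape of a backtracking tree need not be guessable. Aaronson and Ambainis~\cite{aa} proved an $\Omega(\sqrt{Tn})$ lower bound for bounded-error local search on a tree made of many long paths, and our hard instances have essentially this shape.

Our walks are \emph{transducers} in the sense of Belovs, Jeffery and Yolcu~\cite{bjy}. The strategy of composing transducers exactly, and converting to an algorithm only once, is theirs. Apers, Roland and Zhang~\cite{arz} used it to chain together the steps of a different random process on a graph, electric flow sampling. The conversion in~\cite{bjy} has cost polynomial in $1/\epsilon$. More accurate conversions have appeared recently. An et al.~\cite{an}, and work cited there, combine runs of different lengths, and Low~\cite{low} builds algorithms from cascades of rational transfer functions compiled with a single clock. Lemma~\ref{lem:convert} belongs to this line of work. We claim no novelty for the idea behind it, and prove it in order to have the exact form we need. Describing transmission lines and circulators by discrete-time waves is standard in the theory of wave digital filters~\cite{fettweis}.

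\subsection{Organisation}

Section~\ref{sec:walk} defines and analyses the walk on an abstract tree, and derives the two search algorithms from it. Section~\ref{sec:impl} implements the walk using $P$ and $h$, which completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:unknown}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:open} lists what remains open. The proof of Lemma~\ref{lem:convert} is in Appendix~\ref{app:convert}.

\subsection{Preliminaries}

Circuits may use arbitrary one- and two-qubit gates. An \emph{open walk} is an isometry $U:\C\oplus\cH\to\cO\oplus\cH$ between finite-dimensional spaces. The summand $\C$ is spanned by an input state $\ket{\mathrm{in}}$, and $\cO$ is the output space. Write
\[ U(\xi\oplus w)=(\xi F_0+Bw)\oplus(\xi g+Gw), \]
where $F_0,g$ are vectors and $B,G$ are linear maps. For $z\in\C$, a \emph{steady state at $z$}, with input $\xi$ and output $o$, is a vector $w\in\cH$ such that
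\begin{equation}\label{eq:steady}
U(\xi\oplus zw)=o\oplus w .
\end{equation}
The map $\Id-zG$ is invertible exactly when the only steady state at $z$ with input $0$ is $w=0$. In that case each input $\xi$ has a unique steady state, and its output is $\xi F(z)$, where
\[ F(z)=F_0+zB(\Id-zG)^{-1}g . \]
This vector-valued rational function is the \emph{transfer function} of $U$. We regard it as defined wherever it has no pole. As $\|G\|\le1$, the inverse exists for $|z|<1$, and there $F(z)=\sum_{j\ge0}F_jz^j$ with $F_j=BG^{j-1}g$ for $j\ge1$. Comparing norms in~\eqref{eq:steady} gives $\|F(z)\|\le1$ for $|z|<1$, and hence also for $|z|=1$.

A \emph{circuit for $U$} is a unitary circuit which acts as $U$ on $\C\oplus\cH$. Here $\C$, $\cH$ and $\cO$ are spanned by disjoint sets of computational basis states, which can be told apart without using the black boxes.

\begin{lem}\label{lem:convert}
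Let $0<\eta,\epsilon\le1/2$. Suppose the transfer function of an open walk $U$ satisfies $\|F(1)\|=1$, and $\|F(z)\|\le R$ whenever $|z-1|\le\eta$. Given $R$, $\eta$ and $\epsilon$, one can prepare a state within distance $\epsilon$ of $F(1)$, tensored with a fixed ancilla state, with $O(\eta^{-1}\log(R/\epsilon))$ controlled uses of a circuit for $U$ and its inverse. Each use is accompanied by $O(1)$ tests for input and output states, and $\poly(\log(R/\epsilon),\log(1/\eta))$ other operations.
\end{lem}

We also use the following known results.

\begin{fact}[One round of amplitude amplification~\cite{bhmt}]\label{fact:aa}
Let $\mathcal A$ be a unitary, $\Pi$ a projector, and $v=\Pi\mathcal A\ket0$. Three uses of $\mathcal A^{\pm1}$, together with reflections about $\Pi$ and $\ket0$, prepare a state whose projection under $\Pi$ is $(3-4\|v\|^2)v$.
\end{fact}

\begin{fact}[see e.g.~\cite{montanaro}]\label{fact:tv}
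Measuring two unit vectors at distance at most $\epsilon$ gives distributions at total variation distance at most $\epsilon$.
\end{fact}

\begin{thm}[Approximate degree of thresholds~\cite{paturi,bcwz,dewolf}]\label{thm:degree}
Let $1\le k\le N/2$ and $2^{-N}\le\epsilon\le1/3$. A real polynomial which is within $\epsilon$ of the indicator function of $\{u:\sum_iu_i\ge k\}$ everywhere on $\{0,1\}^N$ has degree $\Omega(\sqrt{N(k+\log(1/\epsilon))})$.
\end{thm}

\section{Depth-first quantum walks on trees}\label{sec:walk}

Let $\cT$ be a tree with root $r$ and depth at most $n$, in which each vertex has either no children or $d$ ordered children. Some leaves are marked, and $r$ is not a leaf. Write $u<v$ if depth-first search reaches $u$ before $v$. We append to this order one further element $\bot$, which stands for the end of the search.

Fix a parameter $0<\mu\le1/(dn+1)$, and set
\begin{equation}\label{eq:params}
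p=1-(1-\mu)^2,\qquad \gamma=\sqrt{\mu(n+1)},\qquad \eta=\frac1{48}\sqrt{\frac{\mu}{n+1}} .
\end{equation}
Thus $p\le2\mu$ and $\eta\le\gamma\le1$. Select every marked vertex, and select each unmarked vertex independently with probability $p$. Starting from a vertex $c_0$, let $c_j$ be the first selected vertex after $c_{j-1}$, or $\bot$ if there is none. These are the \emph{checkpoints} after $c_0$. They form a Markov chain on $\cT\cup\{\bot\}$, whose transition probabilities we denote by $Q(c,c')$.

We first construct an open walk which performs one step of this chain from a given $c$. Let $\cT_c$ be obtained from $\cT$ by deleting the proper descendants of every vertex $v<c$ which is not an ancestor of $c$. The element $\bot$ has no ancestors, so $\cT_\bot=\{r\}$. Call $v\in\cT_c$ \emph{old} if $v\le c$, and \emph{new} otherwise. The new vertices are exactly the vertices of $\cT$ after $c$. An old vertex is either the root or a child of a proper ancestor of $c$, so there are at most $dn+1\le1/\mu$ old vertices. For $v\in\cT_c$ put
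\[ \mu_v=\begin{cases}0&\text{if $v$ is old,}\\ \mu&\text{if $v$ is new and unmarked,}\\ 1&\text{if $v$ is new and marked,}\end{cases}\qquad\qquad \kappa_v=1-\mu_v . \]
Then, with products taken over vertices of $\cT_c$,
\begin{equation}\label{eq:Q}
Q(c,v)=(1-\kappa_v^2)\prod_{u<v}\kappa_u^2,\qquad Q(c,\bot)=\prod_u\kappa_u^2 .
\end{equation}

Join the root to an extra node above it, the \emph{gate}, which we also label $\bot$. Name each edge after its lower endpoint. The space $\cH$ has two basis states $\ket{v\dn}$ and $\ket{v\up}$ for each $v\in\cT_c$, representing travel down and up the edge $v$. The space $\cO$ has a basis state $\ket{\mathrm{out}_v}$ for each $v\in\cT\cup\{\bot\}$. The walk is a direct sum $U_c=D_\bot\oplus\bigoplus_{v\in\cT_c}D_v$ of local maps, each of which takes the states arriving at a node to the states leaving it:
\begin{itemize}
\item $D_v$ maps the span of $\ket{v\dn}$ and the $\ket{u\up}$ into the span of $\ket{v\up}$, the $\ket{u\dn}$ and $\ket{\mathrm{out}_v}$, where $u$ ranges over the children of $v$ in $\cT_c$.
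\item $D_\bot$ maps the span of $\ket{\mathrm{in}}$ and $\ket{r\up}$ into the span of $\ket{r\dn}$ and $\ket{\mathrm{out}_\bot}$.
\end{itemize}

These maps are simplest to specify after a change of coordinates. For a downward amplitude $x$ and an upward amplitude $y$, define $(a,b)=\Lambda(x,y)$ by
\begin{equation}\label{eq:Lambda}
a+b=\frac{x+y}{\sqrt\gamma},\qquad a-b=\sqrt\gamma\,(x-y).
\end{equation}
The map $\Lambda$ is linear and invertible. Since $|a|^2-|b|^2=\operatorname{Re}\big((a+b)\overline{(a-b)}\big)$, it satisfies
\begin{equation}\label{eq:flux}
|a|^2-|b|^2=|x|^2-|y|^2 .
\end{equation}
Let $\xi,x_v,y_v$ be the amplitudes of $\ket{\mathrm{in}},\ket{v\dn},\ket{v\up}$ before a step, and let $o_v,x'_v,y'_v$ be those of $\ket{\mathrm{out}_v},\ket{v\dn},\ket{v\up}$ after it. At the lower and upper ends of the edge $v$ respectively, put
\[ (a_v,b_v)=\Lambda(x_v,y'_v),\qquad (\hat a_v,\hat b_v)=\Lambda(x'_v,y_v). \]
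The outgoing amplitudes are defined by the following linear equations.
\begin{itemize}
\item At a vertex $v$ with children $u_1<\dots<u_d$:
\begin{equation}\label{eq:internal}
\hat a_{u_1}=\kappa_va_v,\qquad \hat a_{u_{i+1}}=\hat b_{u_i}\quad(1\le i<d),\qquad b_v=\hat b_{u_d},\qquad o_v=\sqrt{1-\kappa_v^2}\;a_v .
\end{equation}
\item At a leaf $v$ of $\cT_c$:
\begin{equation}\label{eq:leaf}
b_v=\kappa_va_v,\qquad o_v=\sqrt{1-\kappa_v^2}\;a_v .
\end{equation}
\item At the gate:
\begin{equation}\label{eq:gate}
\hat a_r=\xi,\qquad o_\bot=\hat b_r .
\end{equation}
\end{itemize}

\begin{lem}\label{lem:isometry}
At each node these equations determine the outgoing amplitudes uniquely from the incoming ones, and the resulting map is an isometry. Hence $U_c$ is an open walk.
\end{lem}

\begin{proof}
Both~\eqref{eq:internal} and~\eqref{eq:leaf} imply $|a_v|^2-|b_v|^2=|o_v|^2+\sum_u(|\hat a_u|^2-|\hat b_u|^2)$, because the sum over the children $u$ telescopes. By~\eqref{eq:flux}, this says that
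\[ |x_v|^2+\sum_u|y_u|^2=|y'_v|^2+\sum_u|x'_u|^2+|o_v|^2 . \]
In the same way~\eqref{eq:gate} implies $|\xi|^2+|y_r|^2=|x'_r|^2+|o_\bot|^2$. So every solution preserves the norm. In particular, if the incoming amplitudes vanish then so do the outgoing ones. At each node there are as many equations as outgoing amplitudes, so the system is nonsingular.
\end{proof}

Note that $D_v$ depends only on $\gamma$, on $\kappa_v$, and on whether $v$ is a leaf of $\cT_c$. We now come to the main estimate, in which the size of the tree plays no part.

\begin{lem}\label{lem:stable}
The transfer function $F_c$ of $U_c$ satisfies
\[ F_c(1)=\sum_{c'}\sqrt{Q(c,c')}\,\ket{\mathrm{out}_{c'}},\qquad\text{and}\qquad \|F_c(z)\|\le3\ \text{ whenever }|z-1|\le\eta . \]
\end{lem}

\begin{proof}
Fix $z$ with $|z-1|\le\eta$, and take any steady state at $z$, with input $\xi$ and output $o$. By~\eqref{eq:steady}, $x_v=zx'_v$ and $y_v=zy'_v$ for all $v$.

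\emph{The two ends of an edge.} Put $V_v=a_v+b_v$ and $I_v=a_v-b_v$, and define $\hat V_v,\hat I_v$ likewise. Inverting~\eqref{eq:Lambda} at the lower end gives
\[ zx'_v=\tfrac12\big(\sqrt\gamma\,V_v+I_v/\sqrt\gamma\big),\qquad y'_v=\tfrac12\big(\sqrt\gamma\,V_v-I_v/\sqrt\gamma\big). \]
Substituting into $(\hat a_v,\hat b_v)=\Lambda(x'_v,zy'_v)$, and writing $z_\pm=(z^{-1}\pm z)/2$, we obtain
\begin{equation}\label{eq:line}
\hat V_v=z_+V_v+\gamma^{-1}z_-I_v,\qquad \hat I_v=\gamma z_-V_v+z_+I_v .
\end{equation}
As $\eta\le1/48$, we have $|z_+-1|=|1-z|^2/(2|z|)\le\eta^2$ and $|z_-|=|1-z||1+z|/(2|z|)\le2\eta$. Define the discrepancy on the edge $v$ to be $e_v=|\hat a_v-a_v|+|\hat b_v-b_v|$. Using $\eta\le\gamma\le1$ and $|V_v|\le2|a_v|+|I_v|$,
\begin{equation}\label{eq:ev}
e_v\le|\hat V_v-V_v|+|\hat I_v-I_v|\le3\eta\gamma|V_v|+\frac{3\eta}{\gamma}|I_v|\le6\eta\gamma|a_v|+\frac{6\eta}\gamma|I_v| .
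\end{equation}
Let $E=\sum_ve_v$ and $Y=|\xi|+E$. We will show that $E\le Y/2$.

\emph{Following the depth-first tour.} Define the tour of $v$ recursively as the sequence of numbers
\[ \hat a_v,\quad a_v,\quad \kappa_va_v,\quad (\text{the tours of the children of $v$, in order}),\quad b_v,\quad \hat b_v . \]
By~\eqref{eq:gate}, the tour of $r$ begins with $\xi$ and ends with $o_\bot$. By~\eqref{eq:internal} and~\eqref{eq:leaf}, consecutive terms can differ in only two ways. The moves $\hat a_v\to a_v$ and $b_v\to\hat b_v$ have lengths which sum to $e_v$. The move $a_v\to\kappa_va_v$ has length $\mu_v|a_v|$, and decreases the modulus by exactly this amount. Tracking the modulus along the tour therefore gives
\begin{equation}\label{eq:budget}
\max_v|a_v|\le Y,\qquad |o_\bot|+\sum_v\mu_v|a_v|\le Y .
\end{equation}
New vertices have $\mu_v\ge\mu$, and there are at most $1/\mu$ old vertices, so
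\begin{equation}\label{eq:suma}
\sum_v|a_v|\le2Y/\mu .
\end{equation}
Next, the part of the tour between $a_v$ and $b_v$ shows that $|I_v|\le\sum_u(\mu_u|a_u|+e_u)$, where $u$ ranges over the subtree rooted at $v$. Each vertex lies in at most $n+1$ such subtrees, so
\begin{equation}\label{eq:sumI}
\sum_v|I_v|\le(n+1)(Y+E)\le2(n+1)Y .
\end{equation}
Summing~\eqref{eq:ev} over $v$, and inserting~\eqref{eq:suma}, \eqref{eq:sumI} and~\eqref{eq:params},
\[ E\le12\eta\Big(\frac\gamma\mu+\frac{n+1}\gamma\Big)Y=24\eta\sqrt{\frac{n+1}\mu}\;Y=\frac Y2 . \]
Hence $Y\le2|\xi|$.

\emph{Conclusion.} If $\xi=0$ then $Y=0$, so all $a_v$ and $I_v$ vanish, and therefore so do all $x'_v$ and $y'_v$. Thus steady states at $z$ exist and are unique, and the one with $\xi=1$ has output $F_c(z)$. By~\eqref{eq:budget} and $1-\kappa_v^2\le2\mu_v$,
\[ \|F_c(z)\|^2\le|o_\bot|^2+2\sum_v\mu_v|a_v|^2\le2Y\Big(|o_\bot|+\sum_v\mu_v|a_v|\Big)\le2Y^2\le8 . \]
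Finally, at $z=1$ every $e_v$ is zero by~\eqref{eq:line}. The tour then gives $a_v=\prod_{u<v}\kappa_u$ and $o_\bot=\prod_u\kappa_u$, and the formula for $F_c(1)$ follows from~\eqref{eq:Q}.
\end{proof}

\subsection{Sampling many checkpoints at once}\label{sec:series}

We now connect these walks in series. Fix a vertex $c_0$ and an integer $m\ge1$. A \emph{history} is a sequence $\sigma$ of at most $m$ elements of $\cT\cup\{\bot\}$. Let $c(\sigma)$ be its last entry, with $c(\emptyset)=c_0$. Introduce a state $\ket{\sigma,\mathrm{in}}$ for every history. For each history of length less than $m$, take a separate copy of $U_{c(\sigma)}$, in which the input state is $\ket{\sigma,\mathrm{in}}$ and the output state $\ket{\mathrm{out}_v}$ is $\ket{\sigma v,\mathrm{in}}$.

The direct sum $W$ of these copies is an open walk. Its input state is $\ket{\emptyset,\mathrm{in}}$, its output space is spanned by the $\ket{\sigma,\mathrm{in}}$ with $\sigma$ of length $m$, and all remaining states span its space $\cH$. We show in Section~\ref{sec:impl} that, for the tree of Algorithm~\ref{alg:classical}, there is a circuit for $W$ which evaluates $P$ and $h$ $O(1)$ times. Until then, the \emph{cost} of an algorithm means the number of uses of such circuits and their inverses, plus the number of vertices inspected classically.

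\begin{prop}\label{prop:sample}
For $0<\epsilon\le1/2$, the first $m$ checkpoints after $c_0$ can be sampled up to total variation distance $\epsilon$ at cost $O\big((m+\log(1/\epsilon))\sqrt{n/\mu}\big)$.
\end{prop}

\begin{proof}
Let $f_{c,c'}(z)$ be the coefficient of $\ket{\mathrm{out}_{c'}}$ in $F_c(z)$. For $|z|<1$, the steady state of $W$ with input $1$ restricts to a steady state of each copy. If copy $\sigma$ has input $\xi_\sigma$, then its output on $\ket{\sigma v,\mathrm{in}}$ is $f_{c(\sigma),v}(z)\xi_\sigma$. If $\sigma v$ has length less than $m$, then by~\eqref{eq:steady} the input to copy $\sigma v$ is $z$ times this. So the transfer function of $W$ is
\[ F(z)=z^{m-1}\sum_{c_1,\dots,c_m}\ \prod_{j=1}^mf_{c_{j-1},c_j}(z)\ \ket{(c_1,\dots,c_m),\mathrm{in}} . \]
This is an identity of rational functions, so it also holds for $|z-1|\le\eta$. There, summing the squared moduli over $c_m,c_{m-1},\dots,c_1$ in turn and applying Lemma~\ref{lem:stable}, we get $\|F(z)\|\le(1+\eta)^{m-1}3^m\le4^m$. The same lemma shows that $F(1)$ is the unit vector with squared amplitudes $\prod_jQ(c_{j-1},c_j)$. Apply Lemma~\ref{lem:convert} with $R=4^m$, measure the history, and use Fact~\ref{fact:tv}.
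\end{proof}

\subsection{Finding the first $k$ marked vertices}\label{sec:firstk}

Algorithm~\ref{alg:advance} uses the sampler to move a depth-first search forwards by either $\tau$ places in the order $<$, or $\lambda$ marked vertices.

\algbox{alg:advance}{Advancing a depth-first search}{
{\tt advance}$(c,\tau,\lambda)$, for a vertex $c$ and positive integers $\tau$, $\lambda$:
\begin{enumerate}
\item If $\tau<(dn+1)\lambda$, continue classical depth-first search from $c$ for $\tau$ places, or until $\bot$. Return the place reached and the marked vertices found after $c$.
\item Otherwise, use Proposition~\ref{prop:sample} with $c_0=c$, $\mu=\lambda/\tau$, $m=6\lambda$ and $\epsilon=2^{-\lambda-1}$ to obtain $c_1,\dots,c_m$. Return $c_m$ and those $c_j$ which are marked vertices.
\end{enumerate}}

\begin{lem}\label{lem:advance}
Algorithm~\ref{alg:advance} has cost $O(\sqrt{\tau n\lambda})$. With probability at least $1-2^{-\lambda}$ it \emph{succeeds}, meaning that it returns some $c'>c$ together with the list of all marked vertices $v$ with $c<v\le c'$, and that at least one of the following holds:
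\begin{enumerate}
\item[(a)] $c'=\bot$;
\item[(b)] the list has at least $\lambda$ entries;
\item[(c)] $c'$ is at least $\tau$ places after $c$.
\end{enumerate}
\end{lem}

\begin{proof}
Step 1 always succeeds, and its cost is $O(\tau)=O(\sqrt{\tau n\lambda})$. In step 2 we have $\mu\le1/(dn+1)$ as required, and the cost is $O(\lambda\sqrt{n\tau/\lambda})=O(\sqrt{\tau n\lambda})$.

Suppose first that the sample is exact. Every marked vertex is selected, so the list is correct. Let $Z$ be the number of selected unmarked vertices among the $\tau$ places after $c$. If (a), (b) and (c) all fail, then $c_1,\dots,c_m$ are distinct vertices among these places, and fewer than $\lambda$ of them are marked. Hence $Z>5\lambda$. But $\E[e^Z]\le(1+p(e-1))^\tau\le e^{2(e-1)\lambda}$, so
\[ \Pr[Z>5\lambda]\le e^{(2e-7)\lambda}\le4^{-\lambda}\le2^{-\lambda-1} . \]
The error of the sampler adds at most another $2^{-\lambda-1}$.
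\end{proof}

We can now give the algorithm of Theorem~\ref{thm:main}. The promise is that either $\cT$ has at most $T$ vertices, or its first $T$ vertices include $k$ marked ones. We may assume that $k\le T\le d^{n+1}$, since the tree has fewer than $d^{n+1}$ vertices, and if $k>T$ it has fewer than $T$ marked vertices. Set
\[ \lambda=\lceil\log_2(2k/\delta)\rceil,\qquad J=\lceil k/\lambda\rceil,\qquad \tau=\lceil T/J\rceil . \]
Starting from $c=r$, call {\tt advance}$(c,\tau,\lambda)$ up to $2J$ times, each time replacing $c$ with the place returned, and stopping if this is $\bot$. Output the first $k$ marked vertices reported, or all of them if there are fewer.

All the calls succeed except with probability $2J2^{-\lambda}\le\delta$. Assume that they do, so that every marked vertex up to the final value of $c$ is reported. If $\bot$ is reached, the output is correct. Otherwise, either $J$ calls satisfy (b) or $J$ calls satisfy (c). In the first case at least $J\lambda\ge k$ marked vertices are reported. In the second, the final $c$ is a vertex at least $J\tau\ge T$ places after the root. Then $\cT$ has more than $T$ vertices, and by the promise $k$ marked vertices have again been reported.

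As $J\tau\le2T$ and $J\lambda\le k+\lambda$, the total cost is
\[ O\big(J\sqrt{\tau n\lambda}\big)=O\big(\sqrt{(J\tau)\,n\,(J\lambda)}\big)=O\Big(\sqrt{Tn(k+\log(1/\delta))}\Big). \]
This bound holds whether or not the calls succeed. The reason for making several calls is to keep the histories short, and so save space, when $k$ is large.

\subsection{Search without a bound on the size of the tree}\label{sec:unknown}

For Theorem~\ref{thm:unknown}, let $J=\lceil(n+1)\log_2d\rceil$, so that $\cT$ has fewer than $2^J$ vertices. Start from $c=r$ and work in phases $i=1,2,\dots$, with
\[ \lambda_i=\lceil\log_2(2(J+1)i^2/\delta)\rceil . \]
In phase $i$, call {\tt advance}$(c,2^j,\lambda_i)$ for $j=0,1,\dots,J$, each time updating $c$ and printing the marked vertices reported. If a call returns $\bot$, print ``end'' and stop. If a call reports at least $\lambda_i$ marked vertices, go on to the next phase. A successful call with $j=J$ cannot satisfy (c), so it ends either the phase or the algorithm. If it does neither, or if $i$ exceeds $2^J$, then some call has failed and we abort.

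The probability that any call fails is at most $\sum_i(J+1)2^{-\lambda_i}\le\sum_i\delta/(2i^2)<\delta$. Assume that none does, so the printed sequence is correct.

Fix $k$, and suppose the $k$'th item is printed in phase $i^*$. For $i<i^*$ let $j_i$ be the last value of $j$ used in phase $i$, and let $j_{i^*}$ be the value for the call which produces the $k$'th item. The calls in phase $i$ with $j<j_i$ satisfy neither (a) nor (b), so together they advance by at least $2^{j_i}-1$ places. All of them finish before the $k$'th item, so $\sum_{i\le i^*}(2^{j_i}-1)\le T_k$. Also $\sum_{i<i^*}\lambda_i<k$, whence $i^*\le k\le T_k$ and $\sum_{i\le i^*}2^{j_i}\le2T_k$.

The costs within a phase form a geometric series. By the Cauchy--Schwarz inequality, the cost up to the $k$'th item is therefore of order at most
\[ \sum_{i\le i^*}\sqrt{2^{j_i}n\lambda_i}\le\sqrt{2T_k\,n\,(k+\lambda_{i^*})}=O\Big(\sqrt{T_k\,n\,(k+\log(n/\delta))}\Big). \]

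\section{From depth-first walks to backtracking algorithms}\label{sec:impl}

It remains to implement the walk $W$ of Section~\ref{sec:series} for the tree of Algorithm~\ref{alg:classical}, in which a vertex is marked if $P$ is true there. If the root is a leaf, one evaluation of $P$ settles the problem, so assume that it is not.

Following~\cite{montanaro}, label a vertex by the list of (index, value) pairs assigned on the way to it from the root. The label of its parent is obtained by dropping the last pair, and the label of any child with one evaluation of $h$. The order $<$ is the lexicographic order on the lists of values, and ancestors correspond to prefixes. In particular, a classical search can be resumed from any label, with $O(1)$ evaluations per vertex.

We encode the basis states of $W$ as $\ket\sigma\ket v\ket s$. Here $\sigma$ is a history, $v$ is a vertex or the gate, and $s$ is one of the $d+3$ \emph{slots} $\mathrm{parent},\mathrm{child}_1,\dots,\mathrm{child}_d,\mathrm{in},\mathrm{out}$. Between steps, each state is stored at the node where it is about to arrive. So $\ket{v\dn}$ occupies the parent slot of $v$, and $\ket{v\up}$ occupies the appropriate child slot of the parent of $v$, with the root counted as the first child of the gate. The state $\ket{\sigma,\mathrm{in}}$ is $\ket\sigma\ket\bot\ket{\mathrm{in}}$. Input and output states of $W$ are thus recognised from the slot and the length of $\sigma$. Algorithm~\ref{alg:step} performs one step.

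\algbox{alg:step}{One step of the walk $W$}{
{\bf Input:} a basis state $\ket\sigma\ket v\ket s$ with $\sigma$ of length less than $m$.
\begin{enumerate}
\item Compute the type of $v$: whether it is the gate and, if not, the value of $\mu_v$ and whether $v$ is a leaf of $\cT_{c(\sigma)}$. This needs $P(v)$ and a comparison of $v$ with $c(\sigma)$.
\item Controlled on the type, apply to the slot register a unitary extending $D_v$. It leaves $\ket{v\up}$ in the parent slot, each $\ket{u\dn}$ in the slot of the child $u$, and $\ket{\mathrm{out}_v}$ in the out slot.
\item Uncompute the type.
\item Apply the involution
\[ \ket\sigma\ket v\ket{\mathrm{child}_i}\leftrightarrow\ket\sigma\ket{u_i}\ket{\mathrm{parent}},\qquad \ket\sigma\ket v\ket{\mathrm{out}}\leftrightarrow\ket{\sigma v}\ket\bot\ket{\mathrm{in}}, \]
where $u_i$ is the $i$'th child of $v$.
\end{enumerate}}

There are $O(1)$ types. For each, the map $D_v$ is found in advance by solving a linear system of constant size, and by Lemma~\ref{lem:isometry} it extends to a unitary on the slot register. Step 2 changes neither $\sigma$ nor $v$, so step 3 does erase the type. Step 4 moves every outgoing state to the place where our encoding stores it. To perform it reversibly, compute the image of the basis state in fresh registers, erase the original by computing the image of the image, and swap. This takes $O(1)$ evaluations of $h$. So Algorithm~\ref{alg:step} is a circuit for $W$ with $O(1)$ evaluations of $P$ and $h$. Its action on basis states which do not encode states of $W$ is irrelevant.

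Every call to {\tt advance} made in Sections~\ref{sec:firstk} and~\ref{sec:unknown} has $\lambda=O(n+\log(1/\delta))$ and $\log\tau=O(n)$. A history consists of at most $6\lambda$ labels of $\poly(n)$ bits each. In Lemma~\ref{lem:convert} we have $\log(R/\epsilon)=O(\lambda)$ and $\log(1/\eta)=O(n)$. So the space, and the number of other operations per evaluation, are $\poly(n,\log(1/\delta))$. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:unknown}.

\section{A matching lower bound}\label{sec:lower}

The hard instances for Theorem~\ref{thm:lower} consist of $N=\Theta(T/n)$ hidden paths of length $\Theta(n)$, each of which may end in a solution. One expects that learning whether a path ends in a solution should cost $\Omega(n)$ evaluations. We make this precise by approximating the acceptance probability of a $q$-query algorithm by a polynomial of degree about $q/n$ in these $N$ bits. Most of the work goes into showing that guessing the end of a path does not help, even when $\delta$ is extremely small.

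\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Let $N=2^s$ be the largest power of 2 with $2Nn\le T$, and let $\ell=n-s$. Then $N\ge2$, $N>T/(4n)$ and $\ell\ge0.9n$. Let $h$ return the first unassigned variable, and regard the values of the first $s$ variables as an index $i\in[N]$. Given strings $y_i\in\{0,1\}^\ell$ and bits $\rho_{i,x}$, for $i\in[N]$ and $x\in\{0,1\}^\ell$, define $P$ as follows.
\begin{itemize}
\item An assignment $(i,x_1,\dots,x_j)$ to exactly the first $s+j$ variables, where $1\le j<\ell$, is false if $x_j\ne y_{i,j}$.
\item A complete assignment $(i,x)$ is true if $\rho_{i,x}=1$, and false otherwise.
\item All other assignments are indeterminate.
\end{itemize}
For $u\in\{0,1\}^N$, let $\rho(y,u)$ be given by $\rho_{i,y_i}=u_i$ and $\rho_{i,x}=0$ for $x\ne y_i$. With this choice $P$ is sound, the tree has $2N-1+2N\ell\le T$ vertices, and there are $\sum_iu_i$ solutions.

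Let $k'=\min\{k,N/2\}$. The given algorithm decides whether $\sum_iu_i\ge k'$. By taking a majority of constantly many runs if $\delta>1/6$, and by increasing $\delta$ if it is below $2^{-N-1}$, we may assume that $2^{-N}\le2\delta\le1/3$. Put $L=\log_2(1/\delta)\le2N$, and let $q$ be the number of evaluations of $P$. It suffices to prove that $q=\Omega(n\sqrt{N(k'+L)})$. This quantity is $O(T)$, so we may assume that $q\le T$.

\emph{Averaging over the paths.} Run the algorithm on arbitrary $(y,\rho)$, stopping it after $q$ evaluations. Each value of $P$ depends on at most one of these bits. By the polynomial method~\cite{beals}, the acceptance probability $\alpha(y,\rho)\in[0,1]$ is a multilinear polynomial of degree at most $2q$. Expand it in the parity characters $\chi_A(y)=(-1)^{\sum_{(i,j)\in A}y_{i,j}}$:
\[ \alpha(y,\rho)=\sum_{|A|\le2q}\chi_A(y)\,\alpha_A(\rho),\qquad \alpha_A(\rho)=\E_y[\chi_A(y)\alpha(y,\rho)], \]
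where $y$ is uniformly random. Each $\alpha_A$ is multilinear of degree at most $2q$, and $|\alpha_A(\rho)|\le1$ whenever all entries of $\rho$ lie in $[0,1]$.

The polynomial $\beta(u)=\E_y[\alpha(y,\rho(y,u))]$ is within $\delta$ of the indicator function of $\sum_iu_i\ge k'$. Write $\beta(u)=\sum_{S\subseteq[N]}\beta_S\prod_{i\in S}u_i$, and fix a set $S$ of size $j$. For a tuple of strings $\mathbf x=(\mathbf x_i)_{i\in S}$, let $\alpha_{A,\mathbf x}$ be the coefficient of $\prod_{i\in S}\rho_{i,\mathbf x_i}$ in $\alpha_A$. Monomials containing two $\rho$ variables with the same index $i$ vanish at $\rho(y,u)$. The average of $\chi_A(y)\prod_{i\in S}\mathbf 1[y_i=\mathbf x_i]$ is $2^{-\ell j}\chi_A(\mathbf x)$ if $A\subseteq S\times\{1,\dots,\ell\}$, and zero otherwise. Hence
\begin{equation}\label{eq:beta}
\beta_S=2^{-\ell j}\sum_{\substack{A\subseteq S\times\{1,\dots,\ell\}\\|A|\le2q}}\ \sum_{\mathbf x}\chi_A(\mathbf x)\,\alpha_{A,\mathbf x} .
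\end{equation}

\emph{Bounding the coefficients.} Fix $A$, and factorise $\chi_A(\mathbf x)=\prod_{i\in S}\chi_i(\mathbf x_i)$, where each $\chi_i$ takes values $\pm1$. For a sign pattern $\omega\in\{\pm1\}^S$, substitute $\rho_{i,x}=t_i$ if $i\in S$ and $\chi_i(x)=\omega_i$, and $\rho_{i,x}=0$ otherwise. Then $\alpha_A$ becomes a polynomial in $(t_i)_{i\in S}$ of degree at most $2q$, bounded by 1 on $[0,1]^S$. Its coefficient of $\prod_it_i$ is the sum of the $\alpha_{A,\mathbf x}$ over all $\mathbf x$ with sign pattern $\omega$.

The Markov brothers' inequality states that a real polynomial $f$ of degree at most $D$ satisfies $\max_{[0,1]}|f'|\le2D^2\max_{[0,1]}|f|$. Applying it to each variable in turn, this coefficient has absolute value at most $(8q^2)^j$. There are $2^j$ sign patterns, so the inner sum in~\eqref{eq:beta} has absolute value at most $(16q^2)^j$.

Now suppose that $j\ge20q/\ell$. Then $2q\le\ell j/10$. The binary entropy of $1/10$ is less than $1/2$, so the outer sum in~\eqref{eq:beta} has at most $2^{\ell j/2}$ terms. Using $N,q\le2^{n/10}$ and $\ell\ge0.9n$, for $n\ge80$ we obtain
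\[ \sum_{|S|=j}|\beta_S|\le\big(16Nq^22^{-\ell/2}\big)^j\le\big(16\cdot2^{-0.15n}\big)^j\le2^{-nj/10} . \]

\emph{Truncation.} Let $\Delta=20q/\ell+20L/n$. Deleting all terms of degree greater than $\Delta$ changes $\beta$ on $\{0,1\}^N$ by at most $2\cdot2^{-n\Delta/10}\le2\delta^2\le\delta$. Theorem~\ref{thm:degree}, with $\epsilon=2\delta$, now gives $\Delta\ge C\sqrt{N(k'+L)}$ for a universal constant $C>0$. As $L\le\sqrt{2NL}$, the term $20L/n$ is at most half of this lower bound once $n$ exceeds a universal constant. Therefore $q\ge(C\ell/40)\sqrt{N(k'+L)}$, as required.
\end{proof}

\section{Improving the algorithms further?}\label{sec:open}

Theorem~\ref{thm:lower} leaves room for three kinds of improvement.

\begin{enumerate}
\item Removing the $\log n$ term from Theorem~\ref{thm:unknown}. It comes from a union bound over guesses for the size of the tree, and matters only when $k+\log(1/\delta)=o(\log n)$. It can be avoided if a solution is promised to exist and any true assignment will do. Run the algorithm of Theorem~\ref{thm:main} with $k=1$ and $T=1,2,4,\dots$, until it outputs an assignment on which $P$ is true. Only the first run with $T\ge T_1$ needs to succeed, so with probability at least $1-\delta$ this takes $O(\sqrt{T_1n\log(1/\delta)})$ evaluations. We do not know whether the term is needed in general.

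\item Reducing the space and the number of other operations. The walk holds $O(\log(k/\delta))$ checkpoints in superposition, although it only ever reads the last of them. This gives polynomial space for $\delta\ge2^{-\poly(n)}$, but not for smaller $\delta$. Whether such records can be avoided is a case of a question asked in~\cite{arz}.

\item Using more information about the tree. The lower bound concerns the worst case over trees of a given size and depth, and it cannot extend to $T$ close to $d^n$, where Grover search over all assignments is faster. It would be interesting to combine our dependence on $k$ and $\delta$ with the effective resistance bounds of~\cite{jw}, or with the unequal vertex costs of~\cite{vihrovs}.
\end{enumerate}

\appendix

\section{Proof of the conversion lemma}\label{app:convert}

Here we prove Lemma~\ref{lem:convert}. Let $S_t=F_0+\dots+F_t$. Feeding an open walk a constant input produces these partial sums as its successive outputs. They may converge to $F(1)$ very slowly, but a smooth average of them converges quickly.

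\emph{The average.} Set
\[ \zeta=\epsilon^2/6,\qquad q=\lceil6/\eta\rceil,\qquad M=\lceil\log_2(2R/\zeta)\rceil,\qquad K=Mq . \]
Let $X=X_0+X_1+\dots+X_M$ be a sum of independent random variables, where $X_0$ is uniform on $\{0,\dots,K-1\}$ and the others are uniform on $\{0,\dots,q-1\}$. Then $0\le X<2K$, and $\pi_t:=\Pr[X=t]\le1/K$ for all $t$. Let $\bar S=\sum_t\pi_tS_t$. We claim that
\begin{equation}\label{eq:avg}
\|\bar S-F(1)\|\le\zeta .
\end{equation}

Let $\Gamma$ be the positively oriented boundary of the union of the discs $|z|\le1$ and $|z-1|\le\eta$. On this union $F$ has no poles and $\|F\|\le R$, since $R\ge\|F(1)\|=1$. The residues of $F(z)z^{-t-1}/(z-1)$ at $1$ and $0$ are $F(1)$ and $-S_t$ respectively. Averaging over $t$,
\[ F(1)-\bar S=\frac1{2\pi i}\oint_\Gamma\frac{F(z)\,\E[z^{-X}]}{z(z-1)}\,dz . \]
On $\Gamma$ we have $1\le|z|\le3/2$ and $|z-1|\ge\eta$. So $|\E[z^{-X_0}]|\le1$, and for $1\le j\le M$,
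\[ |\E[z^{-X_j}]|=\frac{|1-z^{-q}|}{q\,|1-z^{-1}|}\le\frac3{q\,|z-1|}\le\frac\eta{2|z-1|}\le\frac12 . \]
Thus $|\E[z^{-X}]|\le2^{-M}\eta/|z-1|$, and
\[ \|F(1)-\bar S\|\le\frac{R\,2^{-M}}{2\pi}\oint_\Gamma\frac{\eta\,|dz|}{|z-1|^2} . \]
The arc of the small circle contributes at most $2\pi$ to this integral. On the other arc $z=e^{i\theta}$ with $\eta\le|\theta|\le\pi$, and $|z-1|\ge2|\theta|/\pi$, so it contributes at most $2\int_\eta^\infty\eta\pi^2/(4\theta^2)\,d\theta=\pi^2/2$. The total is less than $4\pi$. Hence $\|F(1)-\bar S\|\le2R\,2^{-M}\le\zeta$, which proves~\eqref{eq:avg}.

\emph{The circuit.} We feed the walk as in~\cite{bjy}. Add a clock register with basis $\ket0,\dots,\ket{2K-1},\ket\star$, and prepare $(2K)^{-1/2}\sum_{t<2K}\ket t\ket{\mathrm{in}}$. For $t=0,\dots,2K-1$, do the following.
\begin{enumerate}
\item If the walk register holds $\ket{\mathrm{in}}$, exchange the clock values $t$ and $\star$.
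\item If the clock holds $\star$, apply the circuit for $U$.
\item If the walk register is in $\cO$, exchange the clock values $t$ and $\star$.
\end{enumerate}
Put $w_t=\sum_{j<t}G^jg$, so that $U(1\oplus w_t)=S_t\oplus w_{t+1}$. By induction, the state just before round $t$ is
\[ \frac1{\sqrt{2K}}\Big(\sum_{j<t}\ket j\otimes S_j+\sum_{t\le j<2K}\ket j\ket{\mathrm{in}}+\ket\star\otimes w_t\Big). \]
After the last round, rotate a flag qubit, controlled on the clock, so that its amplitude on $\ket1$ is $K\pi_t\le1$ for clock value $t$, and $0$ for $\star$. Then undo the preparation of the uniform superposition on the clock. In the component with clock $0$ and flag $1$, the walk register now holds
\[ \frac1{2K}\sum_tK\pi_tS_t=\frac{\bar S}2 . \]

By Fact~\ref{fact:aa}, one round of amplitude amplification turns this component into $v=(3-\|\bar S\|^2)\bar S/2$. From~\eqref{eq:avg}, $\|F(1)\|=1$ and $\zeta\le1/24$, we have
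\[ \|v-\bar S\|=\tfrac12\big|1-\|\bar S\|^2\big|\,\|\bar S\|\le\tfrac12(2\zeta+\zeta^2)(1+\zeta)\le2\zeta , \]
so $\|v-F(1)\|\le3\zeta$. The final state is therefore a unit vector whose inner product with $\ket0\otimes F(1)\otimes\ket1$ has real part at least $1-3\zeta$. The distance between the two is at most $\sqrt{6\zeta}=\epsilon$.

The circuit for $U$ or its inverse is used $6K=O(\eta^{-1}\log(R/\epsilon))$ times. The clock has $O(\log K)$ qubits, and each $\pi_t$ can be computed in time $\poly(M,\log q)$ by inclusion--exclusion. This gives the stated bound on the other operations. \qed

\end{document}
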